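\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\I}{\mathbf I}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title[Set functions in random allocations]{Sums of arbitrary set functions over the cells of a random allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Abstract. Particles are placed into cells independently, each entering any given cell with probability at most $p$. Every cell contributes an arbitrary real function of the set of particles it receives. We prove that for small $p$ the total is within $Cp^{1/15}$, in Kolmogorov distance, of an explicitly constructed sum of independent variables. This sum has one term for each cell and one for each of at most $3p^{-3/7}$ exceptional particles. The constant is absolute, and there is no condition on moments or on the number of particles. A concentration inequality and a product formula for the characteristic function give a necessary and sufficient condition for convergence to any given law as $p\to0$. For functions of frequencies in the multinomial, P\'olya and hypergeometric schemes (the last with sampling fractions at most $1/2$), no exceptional terms are needed when each type has many particles, and the error does not depend on the number of types. Applications concern random colourings, nearly additive set functions and statistics of many samples.

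\bigskip
{\footnotesize\noindent\textbf{Keywords: Urn models, decomposable statistics, set functions, uniform limit theorems, concentration function, random colourings.}

\medskip
\noindent\textbf{AMS Subject Classification: 60F05, 60C05, 60E15.}}

\section{INTRODUCTION}

Many random variables (r.v.s) of combinatorics and statistics arise by scattering particles over cells and adding up a contribution from each cell. The cells are dependent, because a particle that lies in one of them is missing from the others. The basic question of the theory is how far such a sum behaves like a sum of independent r.v.s.

Consider $N$ cells and $s$ types of particles, with $n_k\ge1$ particles of type $k$. Different types are allocated independently. Particles of type $k$ are placed one by one, and the next one enters cell $m$ with probability proportional to
$$\omega_{km}+\theta_k\cdot(\text{number of particles of type $k$ already in cell $m$}),$$
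where $\omega_{km}\ge0$ and $\Omega_k=\sum_m\omega_{km}>0$. The values $\theta_k=0,-1,1$ give the multinomial scheme, sampling without replacement and the P\'olya scheme. These are the generalized urn models generated by Poisson, binomial and negative binomial r.v.s. If $\theta_k\ne0$, we assume that the $\omega_{km}$ are integers. If $\theta_k=-1$, we also assume $n_k\le\Omega_k/2$; a larger sample may be replaced by its complement. Throughout, $p$ is a number such that
$$p_{km}:=\omega_{km}/\Omega_k\le p\qquad\text{for all }k,m.$$
Let $\eta_m=(\eta_{1m},\dots,\eta_{sm})$ be the vector of frequencies in cell $m$. We study the decomposable statistic
\begin{equation}\label{R}
R=\sum_{m=1}^Nf_m(\eta_m),
\end{equation}
where the $f_m$ are real functions. They may be random, in which case they are independent of each other and of the allocation.

We say that the particles are \emph{distinguishable} if $n_k=1$ and $\theta_k=0$ for all $k$. Then particle $k$ independently chooses a cell $M_k$, with $P\{M_k=m\}=p_{km}$, and we identify $\eta_m$ with the set $A_m=\{k:M_k=m\}$. Thus $R=\sum_mf_m(A_m)$ is a sum of arbitrary set functions over a random partition. This case contains every multinomial statistic \eqref{R}. It also contains every sum of a graph parameter over the colour classes of a randomly coloured graph.

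The classical approach to \eqref{R} starts from a joint limit theorem for an unconditioned sum and the $s$ totals, and then conditions on the totals; see Holst (1979) and Kudlaev (1997). Remainder terms and expansions were obtained in this way by Mirakhmedov et al. (2014) and Klein et al. (2019); for Stein's method see Chen et al. (2021). Our starting point is Mirakhmedov (2026), who treats $s$ types under moment conditions, as $\min_kn_k\to\infty$, with constants depending on $s$. This approach does not reach set functions. There each type has one particle, and $s$ may be arbitrarily large in comparison with $N$.

For set functions, limit theorems are available in particular families, notably for monochromatic subgraphs; see Bhattacharya et al. (2017, 2020). The closest result known to us is that of Bhattacharya and Mukherjee (2019). They showed that, when the mean is bounded, every limit of the number of monochromatic stars is a sum of independent polynomials in single Poisson r.v.s.

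We show that a decomposition into independent parts holds for all set functions, uniformly, as soon as $p$ is small. Only two things obstruct the independence of the cells. One is an additive function common to all cells, whose total is constant. The other is a small set of particles, each of which appreciably affects the cell that it enters. Section 2 constructs an independent sum that accounts for both. The general results are stated in Section 3 and proved in Section 4. Section 5 gives applications.

The letters $c,C$ denote positive absolute constants, not always the same, and $p_0$ is a sufficiently small absolute constant. We write $\I$ for an indicator, and
$$\rho(X,Y)=\sup_x|P\{X\le x\}-P\{Y\le x\}|,\qquad Q(X,\tau)=\sup_xP\{x\le X\le x+\tau\}.$$

\section{CONSTRUCTION OF THE APPROXIMATING SUM}

For real $a_1,\dots,a_N$ and $\gamma\in\mathbb R^s$, we call
$$g_m(x)=f_m(x)-a_m-\langle\gamma,x\rangle,\qquad m=1,\dots,N,$$
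a \emph{residual family}. We often write $g_m$ for the r.v. $g_m(\eta_m)$. Since the totals are fixed,
$$R=a+\sum_mg_m,\qquad\text{where}\quad a=\sum_ma_m+\sum_k\gamma_kn_k.$$
Put $\psi_\tau(x)=\min(1,x^2/\tau^2)$ for $\tau>0$, and $\psi_0(x)=\I\{x\ne0\}$. Define
$$\Gamma(\tau)=\inf\sum_mE\psi_\tau(g_m),$$
the infimum being over all residual families. It measures, at scale $\tau$, how far the $f_m$ are from a common additive function.

\begin{lemma}\label{cont}
The function $\Gamma$ is non-increasing and continuous on $[0,\infty)$, and tends to zero at infinity. For $\tau=0$ the infimum is attained.
\end{lemma}

\noindent\textbf{Proof.} For $0<\tau\le\tau'$ we have $\Gamma(\tau')\le\Gamma(\tau)\le(\tau'/\tau)^2\Gamma(\tau')$ and $\Gamma(\tau)\le\Gamma(0)$. The limit at infinity follows from dominated convergence.

Take $\tau_i\downarrow0$ and residual families that attain $\Gamma(\tau_i)$ up to $o(1)$. The vectors $(a_m+\langle\gamma,x\rangle)_{m,x}$ form a finite-dimensional linear space. Along a subsequence, each coordinate converges in $[-\infty,\infty]$. A projection of this space is closed, so the finite limits are coordinates of a single vector of the space. By Fatou's lemma, the corresponding family satisfies $\sum_mP\{g_m\ne0\}\le\lim_i\Gamma(\tau_i)\le\Gamma(0)$. \qed

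\medskip
Let now the particles be distinguishable, and put $K=p^{-1/7}$.

Step 1. If $\Gamma(0)\le K$, put $\tau=0$. Otherwise choose $\tau>0$ with $\Gamma(\tau)=K$.

Step 2. If $\tau=0$, take any residual family with $\sum_mP\{g_m\ne0\}\le K$. If $\tau>0$, take any residual family with
\begin{equation}\label{opt}
\sum_mE\psi_\tau(g_m)\le\Gamma(\tau)+p.
\end{equation}

Step 3. Define the influences and the set of exceptional particles by
$$q_k=E\psi_\tau\big(g_{M_k}(A_{M_k})\big),\qquad J=\{k:q_k>p^{2/7}\}.$$

Step 4. Take mutually independent r.v.s $X_m$ and $Z_k$, where $X_m$ is distributed as $g_m(A_m\setminus J)$ and $Z_k$ as $g_{M_k}(A_{M_k})$. Put
$$\widetilde R=a+\sum_{m=1}^NX_m+\sum_{k\in J}Z_k.$$

The construction uses only the distributions of single cells.

\section{THE GENERAL RESULTS}

In Theorems 3.1--3.3 the particles are distinguishable. The numbers $s$, $N$ and the functions $f_m$ are arbitrary in all four theorems.

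\begin{theorem}\label{T1}
If $p\le p_0$, then $|J|\le3p^{-3/7}$ and
$$\rho(R,\widetilde R)\le Cp^{1/15}.$$
\end{theorem}

\begin{theorem}\label{T2}
For every $\tau\ge0$,
$$Q(R,\tau)\le C\big(\Gamma(\tau)^{-1/2}+p^{1/15}\big).$$
\end{theorem}

Limit laws can be computed without finding $J$ or solving \eqref{opt}. For any residual family put
$$\varphi_m(t)=Ee^{itg_m},\quad \ell_k(t)=\sum_mEe^{itg_m}(\eta_{km}-p_{km}),\quad \kappa(t)=\sum_mE|e^{itg_m}-1|^2,$$
$$\Psi(t)=e^{ita}\prod_{m=1}^N\varphi_m(t)\prod_{k=1}^s\big(1+\ell_k(t)\big)e^{-\ell_k(t)}.$$

\begin{theorem}\label{T3}
(i) For every residual family and every real $t$,
$$|Ee^{itR}-\Psi(t)|\le C\sqrt p\,e^{C\kappa(t)}.$$
(ii) Consider a sequence of schemes and functions with $p\to0$. Then $R$ converges in distribution to the law with characteristic function $\varphi$ if and only if there are residual families such that
$$\sum_mE\min(1,g_m^2)=O(1)\qquad\text{and}\qquad\Psi(t)\to\varphi(t)\ \text{ for all }t.$$
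\end{theorem}

We now return to the general model of Section 1, in which different types may follow different schemes. Let $\tilde\eta_1,\dots,\tilde\eta_N$ be independent of each other and of the $f_m$, with $\tilde\eta_m$ distributed as $\eta_m$.

\begin{theorem}\label{T4}
Let $n_*=\min_kn_k$. There is $\gamma\in\mathbb R^s$ such that
$$\rho\Big(R,\ \sum_m\big[f_m(\tilde\eta_m)-\langle\gamma,\tilde\eta_m-E\tilde\eta_m\rangle\big]\Big)\le C\Big(p+\frac1{n_*}\Big)^{1/7}.$$
\end{theorem}

\noindent\textbf{Remark 3.1.} Both corrections in Theorem \ref{T1} are needed. The function $f_m(A)=|A|$ shows this for $\gamma$, and Example 5.1.1 shows it for $J$. The order $\Gamma^{-1/2}$ in Theorem \ref{T2} cannot be improved, as one sees by taking the $f_m$ to be independent fair Bernoulli constants in some cells and zero in the others.

\medskip
\noindent\textbf{Remark 3.2.} We do not claim that the exponents $1/15$ and $1/7$ are optimal. Take $s=1$, $\theta_1=0$, let $f_m(x)$ be a sum of $x$ independent copies of a fixed r.v., and let $p\to0$. Theorem \ref{T4} then concerns the approximation of a suitably centred convolution power by its accompanying compound Poisson law. For that problem the exact order is $n_1^{-1/3}$; see Le Cam (1965) and Ibragimov and Presman (1973). Our choice of a truncation scale and a centring follows these papers and Kolmogorov (1956).

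\medskip
\noindent\textbf{Remark 3.3.} When $s$ is large, it matters that $\tilde\eta_m$ has the exact law of $\eta_m$. In the equiprobable multinomial scheme with $n_k=N$, let $f_m(x)=\sum_k(x_k-1)^2$. Then $ER=s(N-1)$ and $\var R\le2sN$, whereas Poisson frequencies give the mean $sN$. The classical centring is thus wrong by at least $\sqrt{s/(2N)}$ standard deviations.

\medskip
\noindent\textbf{Remark 3.4.} A multinomial scheme with infinitely many cells and $f_m(0)=0$ reduces to the finite case. Merge all sufficiently distant cells into one cell with the zero function; this changes the law of $R$ by at most $p$. We do not treat the forest and cycle models considered by Mirakhmedov (2026).

\section{PROOFS OF THE GENERAL RESULTS}

We assume $p\le p_0$, since otherwise the inequalities to be proved are trivial, and put $\lambda=\ln(1/p)$. Lemmas \ref{forget}--\ref{orth} concern the general model. Set
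$$\sigma_k^2=n_k\frac{\Omega_k+\theta_kn_k}{\Omega_k+\theta_k},\qquad y_{km}=\frac{\eta_{km}-n_kp_{km}}{\sigma_k}.$$
Then $Ey_{km}=0$ and $\var y_{km}=p_{km}(1-p_{km})$. For distinguishable particles $\sigma_k=1$.

A \emph{family} is a collection $v=(v_m)$ in which $v_m$ is a function of $(\eta_m,f_m)$. For a bounded complex family put
$$V(v)=\sum_mE|v_m-Ev_m|^2,\qquad\ell_k(v)=\sum_mEv_my_{km},\qquad\ell(v)^2=\sum_k|\ell_k(v)|^2.$$
The functional $\ell$ is a seminorm. For fixed $m$ the $y_{km}$ are orthogonal, and $\sum_mp_{km}=1$. Bessel's inequality, combined with the Cauchy--Schwarz and the triangle inequality respectively, gives
\begin{equation}\label{ell}
\ell(v)^2\le V(v),\qquad\ell(v)\le\sqrt p\sum_m\|v_m\|_2.
\end{equation}

Let $B$ be a random set containing each cell independently with probability $w\in(0,1]$, independently of everything else. Let $\mathcal F$ be generated by $B$ and the pairs $(\eta_m,f_m)$, $m\notin B$. Put
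$$D(v)=\sum_{m\in B}\big(E[v_m\mid\mathcal F]-Ev_m\big).$$
The first lemma says that the cells outside $B$ predict little except the part of $v$ measured by $\ell$. The number of types drops out because correlations multiply over independent coordinates, as in Witsenhausen (1975).

\begin{lemma}\label{forget}
$E|D(v)|^2\le C\big(\min(p,w)V(v)+w\,\ell(v)^2\big)$.
\end{lemma}

\noindent\textbf{Proof.} Averaging over $f_m$ does not change $D$ or $\ell$ and does not increase $V$. So we may assume that $v_m$ depends only on $\eta_m$.

Fix $B$, and write $\omega_k(B)$, $p_k(B)$, $\eta_k(B)$ for the sums over the cells of $B$. Given $\mathcal F$, the types remain independent, and the $\eta_k(B)$ particles of type $k$ follow the same scheme inside $B$. Let $(z)_d$ be the falling factorial and $z^{[d]}=z(z+\theta_k)\cdots(z+(d-1)\theta_k)$. For $m\in B$, and $d$ less than the number of values of $\eta_{km}$, the factorial moments are
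$$E[(\eta_{km})_d\mid\eta_k(B)]=\alpha_d\,(\eta_k(B))_d,\qquad E[(n_k-\eta_k(B))_d\mid\eta_{km}]=\beta_d\,(n_k-\eta_{km})_d,$$
where
$$\alpha_d=\frac{\omega_{km}^{[d]}}{\omega_k(B)^{[d]}},\qquad\beta_d=\frac{(\Omega_k-\omega_k(B))^{[d]}}{(\Omega_k-\omega_{km})^{[d]}}\in[0,1].$$
Neither conditional expectation raises the degree of a polynomial. Hence the first one maps the orthonormal polynomial of degree $d$ of $\eta_{km}$ to $\sqrt{\alpha_d\beta_d}$ times that of $\eta_k(B)$, or to zero if the latter does not exist. Here $\alpha_1=p_{km}/p_k(B)$, and $\alpha_d\le\min(\alpha_1,2\alpha_1^2)$ for $d\ge2$.

Expand $v_m$ in products of these polynomials. Denote the coefficients by $\hat v_{mT}$, where $T=(d_1,\dots,d_s)$, and let $r_{mT}$ be the product of the corresponding numbers $\alpha_{d_k}\beta_{d_k}$. Both are taken to be zero if the product of polynomials does not exist. By orthogonality,
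$$E\big[|D(v)|^2\mid B\big]\le\sum_{T\ne0}\Delta_T,\qquad\Delta_T=\Big|\sum_{m\in B}\hat v_{mT}\sqrt{r_{mT}}\Big|^2.$$
Since $\sum_{m\in B}r_{mT}\le1$, we always have $\Delta_T\le\sum_{m\in B}|\hat v_{mT}|^2$. This gives $E|D(v)|^2\le wV(v)$.

Now fix $T\ne0$ and a type $k$ with $d_k\ge1$. Put $V_T=\sum_m|\hat v_{mT}|^2$. By Chebyshev's inequality, the event $\{p_k(B)<w/2\}$ has probability at most $4p/w$. Conditioning on $m\in B$ does not increase this probability. So the event contributes at most $4pV_T$ to $E\Delta_T$.

Consider its complement. If $d_1+\dots+d_s\ge2$, there is a type $k'$, possibly equal to $k$, such that
$$r_{mT}\le2\,\frac{p_{km}}{p_k(B)}\,\frac{p_{k'm}}{p_{k'}(B)}.$$
Then $\sum_{m\in B}r_{mT}\le4p/w$, and the contribution is again at most $4pV_T$. If $d_1+\dots+d_s=1$, put $b_m=\hat v_{mT}\sqrt{p_{km}/(1-p_{km})}$. The contribution is at most
$$\frac2w\,E\Big|\sum_{m\in B}b_m\Big|^2\le2w\Big|\sum_mb_m\Big|^2+2\sum_m|b_m|^2.$$
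We have $\sum_mb_m=\ell_k(v)+\sum_mp_{km}b_m$ and $\sum_m|b_m|^2\le2pV_T$. So the last bound is at most $C(w|\ell_k(v)|^2+pV_T)$. It remains to sum over $T$. \qed

\medskip
The next lemma shows that $\ell$ is small for families that live on rare events. It is of the same kind as the level-one inequality of Talagrand (1996).

\begin{lemma}\label{level}
Let $|v_m|\le\psi_m\le1$, where $(\psi_m)$ is a family with $\sum_mE\psi_m\le L$ and $L\ge1$.

(i) If the particles are distinguishable and $\sum_mE\psi_m\eta_{km}\le\delta$ for all $k$, then $\ell(v)\le C\lambda\sqrt{L(\delta+pL)}$.

(ii) If $n_k\ge1/p$ for all $k$, then $\ell(v)\le C\lambda L\sqrt p$.
\end{lemma}

\noindent\textbf{Proof.} We may assume that $v$ is real and $\ell=\ell(v)>0$. Write $\ell_k=\ell_k(v)$. Suppose that $b>0$ satisfies
\begin{equation}\label{mgf}
\ln E\exp(\pm\ell_ky_{km}/b)\le\frac{p_{km}\ell_k^2}{p\,\ell^2}\qquad\text{for all }k,m.
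\end{equation}
Put $Y_m=\sum_k\ell_ky_{km}/b$ and $\pi_m=\sum_kp_{km}\ell_k^2/(p\ell^2)$. Then $\pi_m\le1$, $\sum_m\pi_m=1/p$, and $E\cosh Y_m\le e^{\pi_m}\le1+2\pi_m$. Since $|y|\le Cp(\cosh y-1)$ for $|y|\ge2\lambda$, we obtain
\begin{equation}\label{lb}
\ell^2/b=\sum_mEv_mY_m\le2\lambda L+Cp\sum_m\pi_m\le C\lambda L.
\end{equation}

In case (i) we have $|\ell_k|\le\delta+pL$. As $e^x\le1+x+x^2$ for $|x|\le1$, condition \eqref{mgf} holds with $b=\max(\delta+pL,\sqrt p\,\ell)$. Then \eqref{lb} gives the claim.

In case (ii) it suffices to show that
\begin{equation}\label{sub}
\ln Ee^{ty_{km}}\le Ct^2p_{km}\qquad\text{for }|t|\le c/\sqrt p,
\end{equation}
for then \eqref{mgf} holds with $b=C\sqrt p\,\ell$. Let $\theta_k\le0$. We have $Ee^{z\eta_{km}}\le\exp\{n_kp_{km}(e^z-1)\}$ for real $z$. For $\theta_k=-1$ this uses Theorem 4 of Hoeffding (1963): the mean of a convex function of a sample sum is no larger without replacement than with replacement. Since $\sigma_k^2\ge n_k/2\ge1/(2p)$, we get \eqref{sub}.

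Let $\theta_k=1$. Then $\eta_{km}$ is binomial with a beta distributed parameter $U$. By the beta--gamma representation, $U=E[G/\Omega_k\mid U]$ for a gamma r.v. $G$ of shape $\omega_{km}$. With $\mu=n_k/\Omega_k$, Jensen's inequality gives, for $(1+\mu)|z|\le1/4$,
$$Ee^{z\eta_{km}}\le\big(1-\mu(e^z-1)\big)^{-\omega_{km}}\le\exp\big\{n_kp_{km}\big(z+C(1+\mu)z^2\big)\big\}.$$
Here $\sigma_k^2\ge n_k(1+\mu)/2$ and $(1+\mu)/n_k=1/n_k+1/\Omega_k\le2p$. So \eqref{sub} follows again. \qed

\medskip
By rescaling, it is enough to consider $\tau\in\{0,1\}$. For a real family $g$ we write from now on
$$E_m=\{|g_m|>\tau\},\qquad u_m=g_m\I\{|g_m|\le\tau\},\qquad\psi_m=\psi_\tau(g_m)=u_m^2+\I(E_m).$$
Let $\zeta$ be independent of all other r.v.s and have characteristic function $(1-|t|)_+$.

\begin{lemma}\label{replace}
Let $\sum_mE\psi_m\le L$, where $1\le L\le1/p$. Suppose that $\ell(u)\le\varepsilon$, and that $\ell(v)\le\varepsilon$ for every family with $|v_m|\le\psi_m$. Let $\tilde g_m$ be independent r.v.s distributed as $g_m$. Then
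$$\rho\Big(\sum_mg_m+\tau\zeta,\ \sum_m\tilde g_m+\tau\zeta\Big)\le C\big(\lambda\varepsilon+\lambda^2L\sqrt p\big).$$
\end{lemma}

\noindent\textbf{Proof.} Put $\varepsilon_w=\sqrt{\min(p,w)L}+\sqrt w\,\varepsilon$.

\emph{A maximal inequality.} Let $(\xi_m)$ be any real family. For an interval $I$, let $D(I)$ be the value of $D$ on the family $\I(E_m)\I\{\xi_m\in I\}$. We claim that
\begin{equation}\label{max}
E\sup_z|D((-\infty,z])|\le C\varepsilon_w\ln\frac1{wp}+wp.
\end{equation}
We use the dyadic argument of Rademacher and Menshov. The measure $\nu(I)=\sum_mP(E_m\cap\{\xi_m\in I\})$ has mass at most $1/p$. Using its quantiles, split the line into at most $3/(wp^2)$ consecutive intervals, each of which is a point or has $\nu$-measure at most $wp$. If $I'\subset I$, then $-\nu(I)\le D(I')\le D(I)+\nu(I)$. So, at the cost of $wp$, we may restrict the supremum to unions of initial intervals.

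Group the intervals into dyadic blocks. There are at most $C\ln(1/(wp))$ levels, and each initial union is a disjoint union of blocks of different levels. The blocks $I$ of one level are disjoint. Attaching independent random signs to them and applying Lemma \ref{forget} to the signed family, we get
$$E\sum_I|D(I)|^2=E\Big|\sum_I\pm D(I)\Big|^2\le C\varepsilon_w^2.$$
This proves \eqref{max}.

\emph{Interpolation.} Take the $\tilde g_m$ independent of everything else. Fix $x$, and put
$$F(y)=P\{y+\tau\zeta\le x\},\qquad S=\sum_{m\notin B}g_m+\sum_{m\in B}\tilde g_m,\qquad H(w)=EF(S).$$
We have to bound $|H(1)-H(0)|$. The function $H$ is a polynomial, and
$$-H'(w)=\frac1w\,E\sum_{m\in B}\big[F(S-\tilde g_m+g_m)-F(S)\big].$$
Given $B\ni m$, the r.v. $\tilde g_m$ is independent of $S-\tilde g_m$. Hence $F(S)$ may be replaced in the $m$th term by $\int F(S-\tilde g_m+y)P\{g_m\in dy\}$. Now fix the values of all the $\tilde g_m$. Then $S$ is $\mathcal F$-measurable, and therefore
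\begin{equation}\label{der}
|H'(w)|\le\frac1w\,E\sup_z|D(v^z)|,\qquad v_m^z=F(z-\tilde g_m+g_m),
\end{equation}
where $D$ is computed with the $\tilde g_m$ held fixed. Write
$$v_m^z=F(z-\tilde g_m+u_m)+\I(E_m)F(z-\tilde g_m+g_m)-\I(E_m)F(z-\tilde g_m).$$
The last two families are averages, over $\zeta$, of families covered by \eqref{max}, with $\xi_m=g_m-\tilde g_m$ and $\xi_m=-\tilde g_m$.

If $\tau=0$, the first family consists of constants and contributes nothing. If $\tau=1$, Fourier inversion gives a function $\chi$ with $|\chi|\le1$ such that
$$F(y+u)-F(y)=\int_{-1}^1\chi(t)e^{ity}\,\frac{e^{itu}-1}{it}\,dt.$$
So the first family contributes, uniformly in $z$, at most $\int_{-1}^1|D(b^t)|\,dt$, where
$$b_m^t=e^{-it\tilde g_m}\frac{e^{itu_m}-1}{it}=u_m+(e^{-it\tilde g_m}-1)u_m+r_m,\qquad|r_m|\le\psi_m.$$
We have $V(b^t)\le L$. By the hypotheses and \eqref{ell},
$$\ell(b^t)\le2\varepsilon+2\sqrt p\sum_m\min(1,|\tilde g_m|)\,\|u_m\|_2.$$
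The mean of the right side over the $\tilde g_m$ is at most $2\varepsilon+2L\sqrt p$. Thus \eqref{max}, \eqref{der} and Lemma \ref{forget} give
$$|H'(w)|\le\frac Cw\Big(\varepsilon_w\ln\frac1{wp}+L\sqrt{wp}\Big).$$
Integration over $(0,p)$ and $(p,1)$ completes the proof. \qed

\begin{lemma}\label{orth}
Let $g$ be a residual family. If $\tau=0$, or if $\tau=1$ and \eqref{opt} holds, then $\ell(u)^2+\sum_m(Eu_m)^2\le p$.
\end{lemma}

\noindent\textbf{Proof.} For $\tau=0$ we have $u=0$. Let $\tau=1$, denote the left side by $d$, and put $b_m=Eu_m+\sum_k\ell_k(u)y_{km}$. Then $g_m-b_m$ is again a residual family, and pointwise $\psi_1(g_m-b_m)\le\psi_m-2u_mb_m+b_m^2$. Since $\sum_mEu_mb_m=d$ and $\sum_mEb_m^2\le d$, we get $\Gamma(1)\le\Gamma(1)+p-d$. \qed

\medskip
We shall use two classical inequalities. The first is due to Esseen (1968). If $\xi_i$ are independent r.v.s and $\xi_i'$ are independent copies of them, then
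\begin{equation}\label{esseen}
Q\Big(\sum_i\xi_i,1\Big)\le C\Big(\sum_iE\psi_1(\xi_i-\xi_i')\Big)^{-1/2}.
\end{equation}
The second is the smoothing inequality
\begin{equation}\label{smooth}
\rho(X,Y)\le2\rho(X+\zeta,Y+\zeta)+CQ(Y,1).
\end{equation}
To check it, choose $b$ with $P\{|\zeta|\le b\}=3/4$. If the two distribution functions differ by $d$ at $x$, then at one of the points $x\pm b$ the smoothed ones differ by at least $\frac34(d-Q(Y,2b))-\frac14\rho(X,Y)$.

\begin{lemma}\label{main}
Let the particles be distinguishable and $K=p^{-1/7}$. Let $\tau\ge0$, and let $g$ be a residual family with $\sum_mE\psi_\tau(g_m)\le2K$. If $\tau>0$, assume also \eqref{opt}. Define $J$ and $\widetilde R$ by Steps 3 and 4. Then $|J|\le3p^{-3/7}$. Moreover, $\rho(R,\widetilde R)\le C\lambda^2p^{1/14}$ if $\tau=0$, and
$$\rho(R,\widetilde R)+Q(R,\tau)\le C\big(\lambda^2p^{1/14}+\Gamma(\tau)^{-1/2}\big)\qquad\text{if }\tau>0.$$
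\end{lemma}

\noindent\textbf{Proof.} We may assume $\tau\in\{0,1\}$ and $a=0$. Put $\delta=p^{2/7}$ and $L=K/\delta=p^{-3/7}$, so that
$$\sqrt{K\delta}=L\sqrt p=p^{1/14}.$$

\emph{The size of $J$.} Two given particles share a cell with probability at most $p$. For any set $I$ of particles we have $\psi_m|A_m\cap I|\le\psi_m+\binom{|A_m\cap I|}2$. Hence
\begin{equation}\label{count}
\sum_{k\in I}q_k=\sum_mE\psi_m|A_m\cap I|\le\sum_mE\psi_m+p|I|^2/2.
\end{equation}
A subset of $J$ of size $\lceil3L\rceil$ would give $3K\le2K+8p^{1/7}$, which is false. So $|J|\le3L$.

\emph{Removing the particles of $J$.} Let $g_m^0=g_m(A_m\setminus J)$, and define $u_m^0$, $\psi_m^0$ accordingly. Let $\ell^0$ be the seminorm $\ell$ of the reduced scheme, formed by the particles outside $J$. The numbers $e_m=P\{A_m\cap J\ne\emptyset\}$ satisfy $e_m\le3pL\le1/2$ and $\sum_me_m\le3L$. Since $A_m\cap J$ is independent of $(A_m\setminus J,f_m)$,
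\begin{equation}\label{zero}
E\psi_m^0\le2E\psi_m,\qquad\sum_mE\psi_m^0\eta_{km}\le2q_k\le2\delta\quad(k\notin J).
\end{equation}
Lemma \ref{level}(i) gives $\ell^0(v)\le C\lambda p^{1/14}$ whenever $|v_m|\le\psi_m^0$.

Next, put $\bar u_m=E[u_m\mid A_m\setminus J,f_m]$. Then $|\bar u_m-u_m^0|\le2e_m$ and $\ell^0(\bar u)\le\ell(u)$. By Lemma \ref{orth} and \eqref{ell},
\begin{equation}\label{u0}
\ell^0(u^0)\le\sqrt p+6L\sqrt p,\qquad|Eu_m^0|\le\sqrt p+6pL.
\end{equation}

\emph{Making the cells independent.} Condition on $M_k$, $k\in J$. The r.v.s $g_m(A_m)$ then form a family of the reduced scheme, which differs from $g^0$ in at most $3L$ cells. These cells add at most $3L$ to $\sum_mE\psi_m^0$. By \eqref{ell}, they add at most $CL\sqrt p$ to the bounds for $\ell^0$ just obtained. So Lemma \ref{replace} applies, with $7L$ in place of $L$ and with $\varepsilon=C\lambda p^{1/14}$. Averaging over the condition, we get
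$$\rho(R+\tau\zeta,\widehat R+\tau\zeta)\le C\lambda^2p^{1/14}.$$
Here, given $M_k$, $k\in J$, the r.v. $\widehat R$ is a sum of independent terms having the conditional laws of the $g_m(A_m)$.

\emph{Making the particles independent.} For $k\in J$, let $Z_k'$ have, given $M_k=m$, the law of $g_m(\{k\}\cup(A_m\setminus J))$. Take the pairs $(M_k,Z_k')$ and the r.v.s $X_m$ mutually independent, and put
$$R'=\sum_mX_m+\sum_{k\in J}Z_k'.$$
The laws of $Z_k$ and $Z_k'$ differ by at most $p|J|$ in total variation. Hence $\rho(\widetilde R,R')\le9p^{1/7}$.

The cells $M_k$, $k\in J$, are distinct outside an event of probability at most $9p^{1/7}$. Given distinct values of them, $\widehat R$ has the law of $R'-\sum_{k\in J}X_{M_k}$. By \eqref{zero},
$$\sum_{k\in J}E\psi_\tau(X_{M_k})\le3L\cdot p\cdot4K=12p^{3/7}.$$
This bounds the probability that some $|X_{M_k}|$ exceeds $\tau$. On the event that the cells are distinct, it also bounds the mean conditional variance of $\sum_{k\in J}X_{M_k}\I\{|X_{M_k}|\le\tau\}$. By \eqref{u0}, the conditional mean of this sum is at most $3L(\sqrt p+6pL)\le Cp^{1/14}$ in absolute value. The sum vanishes if $\tau=0$, and for $\tau=1$ we use that $\zeta$ has a bounded density. In both cases
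\begin{equation}\label{RR}
\rho(R+\tau\zeta,R'+\tau\zeta)\le C\lambda^2p^{1/14}.
\end{equation}
This finishes the case $\tau=0$.

\emph{Removing the smoothing.} Let $\tau=1$, and let $\Sigma$ be the sum on the right of \eqref{esseen} for the summands of $R'$. By Fubini's theorem, for each summand $\xi$ there is a number $z$ with $E\psi_1(\xi-z)\le E\psi_1(\xi-\xi')$. Denote it by $a_m'$ for $X_m$, and by $\gamma_k'$ for $Z_k'$. The inequality $\psi_1(x+y)\le2\psi_1(x)+2\psi_1(y)$ gives $\psi_1(a_m')\le10E\psi_m^0$, so that $\sum_m\psi_1(a_m')\le40K$.

Use the residual family $g_m(A)-a_m'-\sum_{k\in A\cap J}\gamma_k'$ in the definition of $\Gamma(1)$. Separating the cells that contain none, one, or several particles of $J$, we obtain
\begin{align*}
\Gamma(1)&\le\sum_mE\psi_1(X_m-a_m')+\sum_{k\in J}E\psi_1(Z_k'-\gamma_k'-a_{M_k}')+p|J|^2\\
&\le2\Sigma+80p|J|K+p|J|^2\le2\Sigma+1.
\end{align*}
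By \eqref{esseen}, $Q(R',1)\le C\,\Gamma(1)^{-1/2}$; for $\Gamma(1)\le2$ this is trivial. Now apply \eqref{smooth}, \eqref{RR} and the inequality $Q(R,1)\le Q(R',1)+2\rho(R,R')$. \qed

\medskip
\noindent\textbf{Proof of Theorems \ref{T1} and \ref{T2}.} We have $\lambda^2p^{1/14}\le Cp^{1/15}$ and $K^{-1/2}=p^{1/14}$. So Theorem \ref{T1} follows from Lemma \ref{main}. The same lemma gives Theorem \ref{T2} when $\tau>0$ and $\Gamma(\tau)\le K$. If $\Gamma(\tau)>K$, choose $\tau'>\tau$ with $\Gamma(\tau')=K$ and use $Q(R,\tau)\le Q(R,\tau')$. The case $\tau=0$ follows by letting $\tau\downarrow0$ and using Lemma \ref{cont}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T4}.} Replace $p$ by $p+1/n_*$, which we may again assume to be at most $p_0$. Perform Steps 1 and 2 with $K=p^{-1/3}$. By Lemmas \ref{level}(ii) and \ref{orth}, Lemma \ref{replace} applies with $L=2K$ and $\varepsilon=C\lambda K\sqrt p$. It gives the bound $C\lambda^2p^{1/6}\le Cp^{1/7}$, which settles the case $\tau=0$. If $\tau=1$, then
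$$\sum_mE\psi_1(\tilde g_m-\tilde g_m')\ge\sum_m\inf_zE\psi_1(g_m-z)\ge\Gamma(1)=K.$$
By \eqref{esseen} and \eqref{smooth}, removing the smoothing costs a further $Cp^{1/6}$. Finally, $a+\sum_m\tilde g_m$ has the law of the sum in the theorem. \qed

\medskip
For Theorem \ref{T3} we need one more lemma. Its proof is the heat flow argument of Carlen et al. (2006).

\begin{lemma}\label{BL}
For distinguishable particles and any bounded non-negative family $v$, we have $E\prod_mv_m\le\prod_m\|v_m\|_2$.
\end{lemma}

\noindent\textbf{Proof.} We may assume that $v_m$ is positive and depends only on $A_m$. Let $\mathcal L$ be the generator of the chain in which each particle is reallocated at rate one. Each $A_m$ is itself a Markov chain, so $G_m=e^{r\mathcal L}v_m^2$ is a function of $A_m$. Put $\Pi=\prod_m\sqrt{G_m}$. A jump changes two factors of $\Pi$, say by the ratios $\alpha$ and $\beta$. Per unit rate, it contributes $\Pi(\alpha^2+\beta^2-2)/2$ to $\partial_r\Pi$ and $\Pi(\alpha\beta-1)$ to $\mathcal L\Pi$. Hence $\partial_rE\Pi\ge E\mathcal L\Pi=0$. Compare $r=0$ with $r\to\infty$. \qed

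\medskip
\noindent\textbf{Proof of Theorem \ref{T3}.} (i) Fix $t$, omit it from the notation, and put $h_m=e^{itg_m}$. We have $|\ell_k|\le2$ and, by \eqref{ell}, $\sum_k|\ell_k|^2\le\kappa$. Since $|(1+z)e^{-z}|\le e^{|z|^2/2}$, it follows that $|\Psi|\le e^{\kappa/2}$. So we may assume that $p\le p_0$ and $p\kappa\le1$. We compare $h_m$ with $\varphi_mP_m$, where
$$P_m=\prod_k(1+\ell_ky_{km}),\qquad EP_m=1.$$

The identity $|1+z|^4-1-4\operatorname{Re}z=(2\operatorname{Re}z+|z|^2)^2+2|z|^2$ shows that
\begin{equation}\label{four}
c(|z|^2+|z|^4)\le|1+z|^4-1-4\operatorname{Re}z\le C(|z|^2+|z|^4).
\end{equation}
Applied to each factor, the upper bound gives $E|P_m|^4\le1+C\sum_k|\ell_k|^2p_{km}$, because the last sum is at most $p\kappa\le1$. The lower bound then gives
$$\sum_mE\big(|P_m-1|^2+|P_m-1|^4\big)\le C\kappa.$$

Put $b_m=h_m-\varphi_mP_m$, and $z_m=\varphi_mP_m+rb_m-1$ for $0\le r\le1$. Then $Eb_m=0$, $\operatorname{Re}Ez_m\le0$, and $\sum_mE(|z_m|^2+|z_m|^4)\le C\kappa$. Take the random set $B$ with $w=1/2$. As $1+z$ is the average of $1$ and $1+2z$,
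$$\frac d{dr}E\prod_m(1+z_m)=2E\Big[\sum_{m\in B}b_m\prod_{l\notin B}(1+2z_l)\Big]=2E\Big[D(b)\prod_{l\notin B}(1+2z_l)\Big].$$
By Lemma \ref{BL} and \eqref{four}, the last product has $L^2$ norm at most $e^{C\kappa}$. Further, $V(b)\le C\kappa$, and
$$|\ell_k(b)|=|\ell_k|\,\Big|1-\sum_m\varphi_mp_{km}(1-p_{km})\Big|\le|\ell_k|\big(p+\sqrt{p\kappa}\big).$$
Applying Lemma \ref{forget} and integrating over $r$, we get
$$\Big|E\prod_mh_m-\prod_m\varphi_m\cdot E\prod_mP_m\Big|\le C\sqrt p\,e^{C\kappa}.$$

The particles are independent, so $E\prod_mP_m=\prod_kU_k(\ell_k)$, where
$$U_k(z)=E\prod_m(1+zy_{km})=\prod_l(1-zp_{kl})\cdot\sum_mp_{km}\Big(1+\frac z{1-zp_{km}}\Big).$$
In the disc $|z|\le2$, the difference $U_k(z)-(1+z)e^{-z}$ is at most $Cp$ in modulus. It vanishes at the origin together with its derivative. By the Schwarz lemma it is therefore at most $Cp|z|^2$. Replacing the factors $U_k(\ell_k)$ by $(1+\ell_k)e^{-\ell_k}$ one at a time changes the product by at most $Cp\kappa e^{C\kappa}$. This proves (i).

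(ii) We have $\kappa(t)\le(4+t^2)\sum_mE\min(1,g_m^2)$. So sufficiency follows from (i) and the continuity theorem. Conversely, if $R$ converges in distribution, then $\liminf Q(R,1)>0$. By Theorem \ref{T2}, $\Gamma(1)=O(1)$. Hence residual families with the first property exist, and by (i) they have the second. \qed

\section{Applications}

\subsection{Random colourings}

Colour the elements of a finite set independently and uniformly with $N$ colours. Let $f$ be a non-random set function, let $R=\sum_mf(A_m)$, and put $\mu=NP\{f(A_1)\ne0\}$.

\begin{theorem}\label{T5}
Let $\mu\le N^{1/7}$. For every integer $r\ge1$ there is a set $I$ of at most $r$ elements such that
$$\rho\Big(R,\ Y+\sum_{k\in I}Z_k\Big)\le CN^{-1/15}+\frac{(\mu+1)^2}r.$$
Here all terms are independent, $Y$ is compound Poisson, and $Z_k$ is distributed as the value of $f$ on the colour class of $k$.
\end{theorem}

If $f(A)$ counts the copies of a graph $H$ in the subgraph of $G$ induced by $A$, then $R$ is the number of monochromatic copies, and $\mu\le ER$. So the splitting into independent parts found by Bhattacharya and Mukherjee (2019) for stars holds for all $H$ and $G$ when the mean is bounded and $N\to\infty$. The graph $H$ may vary with $N$. For stars those authors also identify the limits of the parts, which we do not attempt in general.

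\medskip
\noindent\textbf{Proof of Theorem \ref{T5}.} We may assume that $N$ is large. In Steps 1 and 2 take $\tau=0$ and $g_m=f$, and apply Theorem \ref{T1}. By \eqref{count}, $\sum_{k\in J}q_k\le\mu+1$, where $q_k=P\{Z_k\ne0\}$. Let $I$ consist of the $r$ elements of $J$ with the largest $q_k$, or of all of $J$ if $|J|\le r$. A r.v. that is non-zero with probability $q$ is within $q^2$ of a compound Poisson r.v. in total variation. Making this replacement for $Z_k$, $k\in J\setminus I$, costs at most $(\mu+1)^2/r$. By \eqref{zero}, making it for all the $X_m$ costs at most $4\mu^2/N$. \qed

\medskip
\noindent\textbf{Example 5.1.1.} Let $G$ be a star with $N$ leaves and $H$ a path with two edges. Then $R$ converges in distribution to $\binom\xi2$, where $\xi$ is Poisson with mean one. This law on the non-negative integers charges $0$ and $1$ but not $2$, so it is not infinitely divisible. With $J=\emptyset$, the r.v. $\widetilde R$ would be a shifted sum of $N$ independent identically distributed terms, and any limit of it would be infinitely divisible. Hence no choice of $\gamma$ can replace the exceptional particles.

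\subsection{Nearly additive set functions}

We keep the uniform colouring. If $f(A)=a+\sum_{k\in A}\gamma_k$, then $R$ is constant. The following converse needs only that one value be taken with non-negligible probability. For a related test of additivity modulo two, see David et al. (2017).

\begin{theorem}
There is an absolute constant $C$ with the following property. If $P\{R=x\}\ge\varepsilon$ for some $x$ and some $\varepsilon\ge CN^{-1/15}$, then there are real $a$ and $\gamma_k$ such that
$$P\Big\{f(A_1)\ne a+\sum_{k\in A_1}\gamma_k\Big\}\le\frac C{\varepsilon^2N}.$$
\end{theorem}

\noindent\textbf{Proof.} Theorem \ref{T2} gives $\Gamma(0)\le C\varepsilon^{-2}$. Take a residual family attaining $\Gamma(0)$, and a cell for which $P\{g_m\ne0\}$ is smallest. All the $A_m$ have the same law. \qed

\subsection{Symmetric statistics of many samples}

In the general model, let $\omega_{km}$ not depend on $m$, and let the $f_m$ be identically distributed. The choice $\omega_{km}=1$, $\theta_k=-1$ gives the allocation of particles by sets of sizes $n_k\le N/2$. The choice $\omega_{km}=1$, $\theta_k=1$ gives the Bose--Einstein scheme, which describes the spacings in the random coverage of a discrete circle.

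\begin{theorem}
There is an infinitely divisible r.v. $Y$ such that
$$\rho(R,Y)\le C\big(N^{-1}+n_*^{-1}\big)^{1/7}.$$
In particular, as $N\to\infty$ and $n_*\to\infty$, every limit law of a linearly normalized $R$ is infinitely divisible, whatever the functions and the growth of $s$.
\end{theorem}

\noindent\textbf{Proof.} The $N$ independent summands in Theorem \ref{T4} are identically distributed. By the first uniform limit theorem of Kolmogorov (1956), any such sum is within $CN^{-1/5}$ of an infinitely divisible law in the distance $\rho$. The class of these laws is closed under affine maps and weak limits. \qed

\end{document}
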